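# The Price of Re-weighting in a Non-Invertible Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to correct for distributional shift is to re-weight the sample using only the features that predict the outcome. Johansson, Kallus, Shalit and Sontag (2018) do this by alternately fitting a representation and weights that balance it. Their theory assumes invertible representations and gives the rate $n^{-3/8}$. They ask whether it extends to non-invertible ones, such as variable selection. We show that it does not, and we determine the worst-case rate. Under their overlap condition, with a well-specified model, the alternating procedure has target error of order $n^{-1/6}$, while unweighted regression attains $n^{-1/2}$. For treatment effect estimation the order is $n^{-1/4}$. The lower bounds need only two attributes, and they hold even when the procedure starts by exactly balancing the predictive one. We give matching upper and lower bounds for every moment condition on the density ratio and for misspecified models. The same exponents occur for a single fixed distribution.

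## 1 Introduction

A predictor trained on one population is often deployed on another. Importance weights correct for the difference, but with many covariates they are unstable and hard to estimate. It is therefore tempting to balance only the covariates that matter for the outcome.

Johansson et al. (2018) turn this idea into an algorithm. They fit a predictor $h(\Phi(x))$ by weighted least squares, choose new weights $w(\Phi(x))$ that balance the representation $\Phi$ between source and target, and repeat. Their Theorem 2 states an excess risk of $O_p(n^{-3/8}+m^{-1/2})$ for the minimizer of a joint objective. Here $n$ and $m$ are the source and target sample sizes, $\Phi$ is invertible, and the density ratio has a finite second moment. Their implementation does not enforce invertibility. They leave its removal as an open problem and suggest that the same intuition applies to variable selection.

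We determine what is lost without invertibility. For a finite, well-specified model and $m\ge n$, the target errors are as follows, where $B$ bounds the indicated norm of the density ratio.

| Method and setting | Ratio in $L^2$ | Ratio in $L^\infty$ |
|---|---|---|
| No weights, or invertible $\Phi$ (upper bound) | $Bn^{-1/2}$ | $B/n$ |
| Alternating, treatment effects (sharp) | $B^{3/2}n^{-1/4}$ | $B^2/n$ |
| Alternating, domain adaptation (sharp) | $Bn^{-1/6}$ | $Bn^{-1/2}$ |

Two effects combine. Balancing a representation can put large weights on a few noisy observations. It can also put small weights on a region that matters in the target, because that region shares its representation with one that is common in the source. The next fit gives up the important region in order to fit the noise.

**Main contributions.** We construct a six-point variable selection problem on which every re-weighted iterate selects the wrong attribute. We prove an upper bound that matches it in sample size, overlap and approximation error. We show that the slow rates persist for a fixed distribution and a class of pseudo-dimension one. Finally, when the density ratio varies by a factor $\kappa$, the procedure's worst-case approximation factor is exactly $\kappa^2$, compared with at most $\kappa$ without weights.

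## 2 Re-weighted regression under design shift

We observe $n$ independent pairs $(x_i,y_i)$ with $x_i$ drawn from a source design $\mu$, and $m\ge n$ independent contexts from a target design $\pi$. The outcome lies in $[0,1]$ and has the same conditional law under both designs. Write $\mu(u)=\mathbb E_\mu[u]$ and $g(x)=\mathbb E[Y\mid X=x]$. The excess squared-loss risk of $f$ over $g$ in the target is
$$\mathrm{err}_\pi(f)=\pi\big((f-g)^2\big),$$
and $\mathrm{err}_\mu$ is defined likewise.

**Assumption 1 (Overlap).** The ratio $w^*=d\pi/d\mu$ exists, and $\|w^*\|_{L^q(\mu)}\le B$ for some $q\in(1,\infty]$.

Put $\beta=1-1/q$. The *weak overlap* condition of Johansson et al. is the case $q=2$. We distinguish two settings by an index $b$. In setting $b=1$, nothing more is assumed. In setting $b=0$, the ratio also has a floor, $w^*\ge w_0>0$.

### 2.1 The alternating procedure

Let $\mathcal E$ be a countable family of representations $\Phi:\mathcal X\to\mathcal Z$, where $\mathcal Z$ has $K$ points. Selection among categorical attributes is an example. We call the sets $\Phi^{-1}(z)$ *cells*. Let $\mathcal G\subseteq[0,1]^{\mathcal Z}$ be a closed set of heads, and let $\mathcal F=\{h\circ\Phi:h\in\mathcal G,\ \Phi\in\mathcal E\}$. The model is *$\varepsilon$-accurate* if some $f^\circ\in\mathcal F$ has $\mathrm{err}_\mu(f^\circ)\le\varepsilon$. It is *well-specified* if this holds with $\varepsilon=0$.

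Starting from uniform weights $v^0$, the procedure computes
$$(h^k,\Phi^k)\in\arg\min_{h,\Phi}\ \sum_{i=1}^n v_i^k\big(h(\Phi(x_i))-y_i\big)^2,\tag{1}$$
$$v^{k+1}\in\arg\min_v\ \alpha\,\mathrm{IPM}\big(\hat\pi_{\Phi^k},\hat\mu^v_{\Phi^k}\big)+\lambda\|v\|_2.\tag{2}$$
Here $v$ ranges over probability vectors that are constant on the cells of $\Phi^k$. The integral probability metric (IPM) compares the empirical target law of $\Phi^k$ with its $v$-weighted empirical source law. These are the two steps in Section 5 of Johansson et al., with $v=w/n$ and with bounded heads in place of a head regularizer. Write $f^k=h^k\circ\Phi^k$. Ties may be broken arbitrarily.

We allow any IPM that separates distributions on $\mathcal Z$, including the Gaussian-kernel MMD and the Wasserstein distance. Such an IPM is a norm $\|\cdot\|_{\mathcal H}$ on vectors with zero sum. Absorbing a constant into $\alpha$, we assume
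$$\|u\|_2\le\|u\|_{\mathcal H}\le C_{\mathcal H}\|u\|_2,$$
and we put $\Lambda=\lambda/\alpha$.

We study the alternating procedure because the joint objective, the sum of the objectives in (1) and (2), is not even consistent here. Take two contexts, with $Y=0$ at the first and a fair coin at the second. Give the second source mass $1/10$ and target mass $1/2$. For $\alpha\ge1/4$, the identity representation has joint objective at least $1/8-o_p(1)$. The constant representation attains $19/400+o_p(1)$ and is preferred.

### 2.2 Treatment effects

In an observational study, let $\mu$ be the covariate law among the treated and $\pi$ the covariate law in the population. Then
$$w^*(x)=\frac{P(T=1)}{P(T=1\mid x)}\ge P(T=1),$$
so we are in setting $b=0$.

Conversely, every pair of designs with floor $w_0$ arises in this way, with propensity $w_0/(2w^*)$. If $Y(0)=0$, every representation fits the controls exactly. Then $g$ is the conditional average treatment effect and $\mathrm{err}_\pi$ is the mean squared error in estimating it.

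## 3 Related work

Johansson, Sontag and Ranganath (2019) show that a non-invertible representation adds an unobservable information-loss term to adaptation bounds. Johansson et al. (2022) develop the theory of weighted representations further. Melnychuk, Frauen and Feuerriegel (2024) bound the confounding bias induced by a given representation. Closest to our setting, Jiao et al. (2026) analyze importance weighting in a learned latent space under a learned-sufficiency condition, and give an example of persistent error when it fails.

These works describe the consequences of an insufficient representation. In our examples a sufficient one is available, unweighted regression is accurate, and the re-weighting itself causes information to be discarded. We know of no earlier sharp rate for this procedure.

For estimating a mean, it suffices to adjust for a prognostic score (Hansen, 2008). Stojanov et al. (2019) correct covariate shift using the density ratio of a predictive projection. Our lower bound shows that even the true predictive attribute can give harmful weights once they are used to compare predictors built on different attributes.

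Several of our tools are standard. The Hölder inequality in Lemma 1(a) is used for adaptation by Mansour, Mohri and Rostamizadeh (2009). Cortes, Mansour and Mohri (2010) and Ma, Pathak and Wainwright (2023) analyze full importance weights under second-moment conditions. Lemma 2 uses offset symmetrization (Liang, Rakhlin and Sridharan, 2015). Theorem 3 combines hard instances at separated scales, as is usual for individual lower bounds (Antos and Lugosi, 1998).

## 4 Generalization without invertibility

The function of $\Phi$ that balances $\Phi$ exactly is $w_\Phi=\mathbb E_\mu[w^*\mid\Phi]$. Passing from the source to the re-weighted source has one cost, and passing from there to the target has another.

**Lemma 1.** *Let $\Phi$ be any measurable map and let $u:\mathcal X\to[0,1]$. Under Assumption 1:*

*(a) Both $\pi(u)$ and $\mu(w_\Phi u)$ are at most $B\mu(u)^\beta$.*

*(b) For every $t>0$,*
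$$\pi(u)\le t+B\big(\mu(w_\Phi u)/t\big)^\beta.$$
*The first term may be dropped if $w^*\ge t$.*

For a source error $\Delta$, define the two resulting scales
$$\eta(\Delta)=B\Delta^\beta,\qquad \rho_b(\Delta)=\big(B\,\eta(\Delta)^\beta\big)^{1/(1+b\beta)}.\tag{3}$$
Explicitly,
$$\rho_0(\Delta)=B^{1+\beta}\Delta^{\beta^2},\qquad \rho_1(\Delta)=B\Delta^{\beta^2/(1+\beta)}.$$

Let $\Pi(j)$ be the largest number of distinct restrictions of $\mathcal E$ to $j$ points. Let $G$ be the size of a smallest $1/n$-net of $\mathcal G$ in the supremum norm. The symbol $\lesssim$ hides constants that depend only on $K$, $C_{\mathcal H}$, $\Lambda$ and, when $b=0$, on $w_0$.

**Theorem 1 (Upper bound).** *Let Assumption 1 hold and let the model be $\varepsilon$-accurate. For $0<\delta\le1/2$, put*
$$\Delta=\varepsilon+\frac{\log(\Pi(2m)G/\delta)}{n}.$$
*With probability at least $1-\delta$, we have $\mathrm{err}_\pi(f^0)\lesssim\eta(\Delta)$ and, for all $k\ge1$,*
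$$\mu\big(w_{\Phi^{k-1}}(f^k-g)^2\big)\lesssim\eta(\Delta),\qquad \mathrm{err}_\pi(f^k)\lesssim\rho_b(\Delta).\tag{4}$$

All proofs are in the Appendix. If $\Phi^{k-1}$ is invertible, then $w_{\Phi^{k-1}}=w^*$, and the first inequality in (4) already bounds the target error. For a finite model, $\Delta$ has order $\varepsilon+1/n$. With finitely many representations and unrestricted heads, the $1/n$ term gains a factor $\log n$. A remark after the proof covers continuous representations with exact balancing weights.

## 5 Lower bounds for alternating representations and weights

Our main result is that the procedure can incur both costs in full.

**Theorem 2 (Lower bound).** *There are constants $A,c>0$, depending only on $\Lambda$, with the following property. Fix $q\in(1,\infty]$, $B\ge2$, $b\in\{0,1\}$, $\varepsilon\ge0$ and $m\ge n$. Put $\Delta=\max(\varepsilon,A/n)$ and suppose that $\Delta/c\le\rho_b(\Delta)\le1$.*

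*There is a problem with six contexts, two candidate attributes, $K=5$ and unrestricted heads such that:*

1. *Assumption 1 holds, with floor $w_0=1/8$ if $b=0$.*
2. *The model is $\varepsilon$-accurate.*
3. *With probability at least $0.9$, whichever attribute is taken as $\Phi^0$,*
$$\mathrm{err}_\pi(f^k)\ge\tfrac c2\,\rho_b(\Delta)\qquad\text{for every }k\ge1.$$

For fixed $B$, the condition on $\Delta$ holds for all small $\Delta$ unless $(q,b)=(\infty,0)$. In that case it also requires $B^2\ge1/c$. Taking $\varepsilon=0$ gives the last two rows of the table in Section 1.

**The construction.** Put $\eta=\eta(\Delta)$, $\tau=c\rho_b(\Delta)$ and $e=(16\tau/B)^{1/\beta}$. Let $s=\tau$ if $b=0$, and $s=1/32$ if $b=1$.

| Context | Source mass | Target mass | Outcome | Attribute 1 | Attribute 2 |
|---|---|---|---|---|---|
| $O$ | remainder | remainder | $0$ | 1 | 1 |
| $C_0$ | $s$ | $\tau$ | $0$ | 2 | 2 |
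| $C_1$ | $s$ | $\tau$ | $1$ | 3 | 3 |
| $E$ | $e$ | $\tau$ | $1$ | 3 | 2 |
| $H_0$ | $\Delta$ | $\eta/16$ | see below | 4 | 4 |
| $H_1$ | $\Delta$ | $\eta/16$ | see below | 4 | 5 |

If $\varepsilon<A/n$, the outcome at $H_0$ and $H_1$ is a fair coin. The whole conditional law of $Y$ then depends on attribute 1 alone. If $\varepsilon\ge A/n$, the outcome at $H_i$ is $i$.

Attribute 2 fits the observations at $H_0$ and $H_1$ better, but it errs at $E$. Under either attribute, $E$ shares a cell with one of the contexts $C_i$. Neither set of balancing weights therefore reflects the target mass of $E$.

The proof uses step (2) only to show that each cell receives between one half and three halves of its target mass. Knowing the target design, or estimating the same weights by another method, would not help.

**A fixed distribution.** Theorem 2 uses a different instance for each $n$, whereas an $O_p$ guarantee concerns one instance. The exponent is the same in both senses. Let $\gamma=\beta^2/(1+b\beta)$.

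**Theorem 3.** *Fix $\Lambda$ and $(q,b)\ne(\infty,0)$, and let $m=n$. For every positive sequence $\omega_n\to0$ there is a fixed, well-specified problem satisfying Assumption 1 with $B=2$ in setting $b$, for which*
$$\limsup_{n\to\infty}P\Big(\mathrm{err}_\pi(f^k)\ge\omega_n n^{-\gamma}\ \text{for all }k\ge1\Big)>0.$$
*The model has $K=8$, a single head, $\Pi(j)\le2j+1$ and pseudo-dimension one.*

For this model, Theorem 1 gives the rate $O_p((\log n/n)^\gamma)$. Under weak overlap, an $O_p(n^{-3/8})$ guarantee is therefore false both for domain adaptation and for treatment effects. Since there is only one head, regularizing it changes nothing.

**Stronger regularization.** For domain adaptation, increasing $\lambda$ with $n$ does not restore the rate either.

**Proposition 1.** *Let $q=B=2$ and $b=1$, and let $\Lambda=\Lambda_n=o(\sqrt n)$. For every large $n$ there is a well-specified problem of the form above on which, with probability at least $0.9$,*
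$$\mathrm{err}_\pi(f^k)\ge c'\big((1+\Lambda)\sqrt n\big)^{-1/3}\qquad\text{for all }k\ge1.$$
*Here $c'>0$ is an absolute constant.*

This bound is of larger order than $n^{-1/3}$. Since $\|v\|_2\ge n^{-1/2}$, the condition $\Lambda=o(\sqrt n)$ is necessary for the weight penalty to vanish relative to $\alpha$.

**Best-in-class prediction.** One purpose of re-weighting is to find the best predictor in a misspecified class. Consider the infinite-sample procedure, in which (2) returns $w_{\Phi^k}$ and (1) minimizes the weighted population risk.

**Proposition 2.** *Suppose $a\le w^*\le\kappa a$ with $a>0$ and $\kappa>1$. Let $\mathrm{OPT}=\inf_{f\in\mathcal F}\mathrm{err}_\pi(f)$. For arbitrary representations, the infinite-sample procedure satisfies*
$$\mathrm{err}_\pi(f^0)\le\kappa\,\mathrm{OPT},\qquad \mathrm{err}_\pi(f^k)\le\kappa^2\,\mathrm{OPT}.$$
*There is a sequence of two-attribute problems along which $\mathrm{err}_\pi(f^0)/\mathrm{OPT}\to1$, while $\mathrm{err}_\pi(f^k)/\mathrm{OPT}\to\kappa^2$ for every $k\ge1$.*

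**A repair.** The error $(f-g)^2$ depends on the attributes used by $f$ as well as those used by $g$. This suggests balancing the unweighted fit together with the current one.

**Proposition 3.** *Modify (2) to balance the pair $(\Phi^0,\Phi^k)$, using weights that depend on this pair and a separating IPM on $\mathcal Z^2$. In the setting of Theorem 1, with probability at least $1-\delta$,*
$$\mathrm{err}_\pi(f^{k+1})\lesssim\eta(\Delta)\qquad\text{whenever }\Phi^{k+1}=\Phi^k.$$

## 6 Discussion

Without invertibility, the alternating procedure remains consistent for well-specified models of bounded complexity. However, its exponent falls from $\beta$ to $\beta^2$ for treatment effects and to $\beta^2/(1+\beta)$ for domain adaptation. For misspecified models it need not find the best predictor in the class, and it can be much worse than using no weights.

These are worst-case statements about the procedure (1)–(2), and they leave room for gains on particular distributions. Our finite-sample analysis of the IPM step is limited to representations with finitely many values. Proposition 3 controls fixed points of the repaired procedure, but does not show that one is reached.

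## References

- Antos, A. and Lugosi, G. Strong minimax lower bounds for learning. *Machine Learning*, 1998.
- Cortes, C., Mansour, Y. and Mohri, M. Learning bounds for importance weighting. *NeurIPS*, 2010.
- Hansen, B. The prognostic analogue of the propensity score. *Biometrika*, 2008.
- Jiao, Y., Kang, L., Xiang, Y., Yang, J. Z. and Zhou, F. Latent-space importance weighting under covariate shift. arXiv:2610.15571, 2026.
- Johansson, F., Kallus, N., Shalit, U. and Sontag, D. Learning weighted representations for generalization across designs. arXiv:1802.08598, 2018.
- Johansson, F., Shalit, U., Kallus, N. and Sontag, D. Generalization bounds and representation learning for estimation of potential outcomes and causal effects. *JMLR*, 2022.
- Johansson, F., Sontag, D. and Ranganath, R. Support and invertibility in domain-invariant representations. *AISTATS*, 2019.
- Liang, T., Rakhlin, A. and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
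- Ma, C., Pathak, R. and Wainwright, M. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 2023.
- Mansour, Y., Mohri, M. and Rostamizadeh, A. Multiple source adaptation and the Rényi divergence. *UAI*, 2009.
- Melnychuk, V., Frauen, D. and Feuerriegel, S. Bounds on representation-induced confounding bias for treatment effect estimation. *ICLR*, 2024.
- Stojanov, P., Gong, M., Carbonell, J. and Zhang, K. Low-dimensional density ratio estimation for covariate shift correction. *AISTATS*, 2019.

# Appendix

## A Proofs

### A.1 Preliminary lemmas

**Proof of Lemma 1.** Conditional Jensen gives $\|w_\Phi\|_{L^q(\mu)}\le B$. Part (a) follows from Hölder's inequality and $u^{1/\beta}\le u$.

For (b), the event $\{w_\Phi<t\}$ is determined by $\Phi$, so
$$\pi(w_\Phi<t)=\mu\big(w_\Phi\mathbf 1\{w_\Phi<t\}\big)\le t.$$
This probability is zero if $w^*\ge t$. Now apply (a) to $u\mathbf 1\{w_\Phi\ge t\}$, whose source mean is at most $\mu(w_\Phi u)/t$. ∎

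**Lemma 2.** *Let $\mathcal U$ be a countable class of functions with $|u|\le1$ and at most $S$ restrictions to any $2n$ points. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. With probability at least $1-\delta$, for all $u\in\mathcal U$,*
$$|(P_n-P)u|\le\tfrac18Pu^2+26L/n,\qquad L=\log(4S/\delta).$$

*Proof.* Let $u_i$ and $u_i'$ be the values of $u$ on the sample and on an independent copy. Let $\sigma_i$ be independent uniform signs. For any real $t$, Jensen's inequality and symmetry give
$$\mathbb E\sup_u e^{n[t(P_n-P)u-t^2(P_n+P)u^2]}\le\mathbb E\sup_u e^{\sum_i[t\sigma_i(u_i-u_i')-t^2(u_i^2+u_i'^2)]}\le S.$$
The last step sums over restrictions and uses $\cosh(t(a-a'))\le e^{t^2(a^2+a'^2)}$.

Apply Markov's inequality with $t=\pm1/24$ to $\mathcal U$, and with $t=1/24$ to $\{u^2:u\in\mathcal U\}$. With probability at least $1-\delta$, for all $u$,
$$|(P_n-P)u|\le\tfrac1{24}(P_n+P)u^2+24L/n,\qquad P_nu^2\le2Pu^2+26L/n.$$
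The second inequality uses $u^4\le u^2$. Substituting it into the first proves the claim. ∎

We next rewrite step (2). Fix $\Phi$. Let $n_z$ be the source count of cell $z$, let $\hat\pi_z$ be its target frequency, and let $p_z$ be its total weight. Step (2) minimizes
$$\|p-\hat\pi\|_{\mathcal H}+\Lambda R(p),\qquad R(p)=\Big(\sum_{z:\,n_z>0}p_z^2/n_z\Big)^{1/2},$$
over probability vectors supported on cells with $n_z>0$. With $v_z=p_z/n_z$,
$$\|\nabla R(p)\|_2^2=\frac{\sum_z v_z^2}{\sum_z n_zv_z^2}\le\min\Big\{\frac1{\min_{z:\,p_z>0}n_z},\ Kn\max_zv_z^2\Big\}.\tag{5}$$
The second bound uses $R(p)^2\ge1/n$.

**Lemma 3.** *If $p^\circ$ is feasible and $\Lambda\|\nabla R(p^\circ)\|_2\le1/2$, then every minimizer $p$ satisfies*
$$\|p-\hat\pi\|_{\mathcal H}\le3\|p^\circ-\hat\pi\|_{\mathcal H}.$$
*In particular, if $p^\circ=\hat\pi$ meets these conditions, then balance is exact.*

*Proof.* Call the two distances $D$ and $D^\circ$. Optimality of $p$ and convexity of $R$ give
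$$D-D^\circ\le\Lambda\big(R(p^\circ)-R(p)\big)\le\tfrac12\|p^\circ-p\|_2\le\tfrac12(D+D^\circ).\qquad∎$$

### A.2 Upper bounds

**Proof of Theorem 1.** Write $\eta=\eta(\Delta)$. The claims are trivial if $\eta>1$. Otherwise $\Delta\le\eta\le1$, since $B\ge1$.

*Concentration.* For a cell $Q$ and $f\in\mathcal F$, define
$$u_{Q,f}=\mathbf 1_Q\big[(f-Y)^2-(g-Y)^2\big],\qquad e_Q(f)=\mu\big(\mathbf 1_Q(f-g)^2\big).$$
Under the source law $P$ of $(X,Y)$, we have $Pu_{Q,f}=e_Q(f)$ and $Pu_{Q,f}^2\le4e_Q(f)$.

With heads restricted to the net, these functions and the cell indicators have at most $2K\Pi(2m)^2G$ restrictions. Moving a head to the net changes $u_{Q,f}$ by at most $2/n$. Apply Lemma 2 to this class on the source sample, and to the cell indicators on the target sample. There is $\zeta\lesssim\Delta$ such that, with probability at least $1-\delta$, for all $Q$ and $f$,
$$\begin{aligned}
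|P_nu_{Q,f}-e_Q(f)|&\le e_Q(f)/2+\zeta,\\
|\hat\mu(Q)-\mu(Q)|&\le\mu(Q)/2+\zeta,\\
|\hat\pi(Q)-\pi(Q)|&\le\pi(Q)/2+\zeta.
\end{aligned}\tag{6}$$

Work on this event. Sum the first line over the cells of any one representation, and compare $f^0$ with $f^\circ$. This gives $\mathrm{err}_\mu(f^0)\lesssim\Delta$, and Lemma 1(a) gives $\mathrm{err}_\pi(f^0)\lesssim\eta$.

*The weights.* Fix $k\ge1$, and put $\Phi=\Phi^{k-1}$ and $f=f^k$. Let $\mu_z$ and $\pi_z$ be the masses of the cells of $\Phi$, and let $w_z=\pi_z/\mu_z$. Cells of source mass zero can be ignored. Call a cell *large* if
$$\min(\mu_z,\pi_z)\ge\Delta+4\zeta+16\Lambda^2/n.$$
The right side is $\lesssim\Delta$. By Lemma 1(a) and (6), every other cell has $\pi_z,\hat\pi_z\lesssim\eta$. If no cell is large, then $\eta\gtrsim1$ and the first inequality of (4) is trivial. So assume that some cell is large.

For large cells, (6) and Lemma 1(a) give
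$$n_z\ge4\Lambda^2,\qquad \frac{w_z}8\le\frac{\hat\pi_z}{\hat\mu_z}\le8w_z,\qquad w_z\le B\mu_z^{\beta-1}\le\frac\eta\Delta.\tag{7}$$
Form $p^\circ$ from $\hat\pi$ by moving the mass of the cells that are not large to one large cell. By (5) and Lemma 3, the cell weights $p$ of $v^k$ satisfy $\sum_z|p_z-\hat\pi_z|\lesssim\eta$.

*The fit.* Losses lie in $[0,1]$. Replacing $p_z$ by $\hat\pi_z$ on large cells and by zero elsewhere therefore changes every weighted risk by $O(\eta)$. Since $f$ minimizes (1),
$$\sum_{z\text{ large}}\frac{\hat\pi_z}{\hat\mu_z}\big(P_nu_{z,f}-P_nu_{z,f^\circ}\big)\lesssim\eta.$$
By (6) and (7),
$$\sum_{z\text{ large}}w_ze_z(f)\lesssim\eta+\frac\eta\Delta(\varepsilon+K\zeta)\lesssim\eta.$$
Every other cell contributes $w_ze_z(f)\le\pi_z\lesssim\eta$. This proves the first inequality of (4).

For the second, apply Lemma 1(b) to $u=(f-g)^2$. Take $t=\rho_1(\Delta)$ if $b=1$, and $t=w_0$ if $b=0$. ∎

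**Remark (Continuous representations).** Suppose the model consists of finitely many pairs $(h,\Phi)$ with arbitrary measurable $\Phi$, and the weight step returns $w_\Phi$. Then (4) holds with $\Delta=\varepsilon+1/n$, with constants that also depend on $\delta$ and the number of pairs.

To see this, put $M=\eta/\Delta$. Then $\mu((w_\Phi-M)_+)\le B^qM^{1-q}=\eta$, and the left side is zero if $q=\infty$. By Markov's inequality and a union bound, capping the weights at $M$ changes all weighted empirical risks by $O(\eta)$. Apply Lemma 2 to the functions
$$\min(w_\Phi/M,1)\big[(f-Y)^2-(g-Y)^2\big].$$
Comparing the fitted $f$ with $f^\circ$ gives $\mu(\min(w_\Phi,M)(f-g)^2)\lesssim M\Delta+\eta\lesssim\eta$. Add back the tail and apply Lemma 1(b).

**Proof of Proposition 3.** Let $w=\mathbb E_\mu[w^*\mid\Phi^0,\Phi^k]$ and $f=f^{k+1}$. Repeat the proof of Theorem 1 with the cells of pairs of representations. This replaces $K$ by $K^2$ and $\Pi$ by at most $\Pi^2$, and gives $\mu(w(f-g)^2)\lesssim\eta$. Lemma 1(a) gives $\mu(w(f^0-g)^2)\lesssim\eta$.

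If $\Phi^{k+1}=\Phi^k$, then $f-f^0$ is a function of the pair. Hence
$$\pi\big((f-f^0)^2\big)=\mu\big(w(f-f^0)^2\big)\lesssim\eta.$$
Combining this with $\mathrm{err}_\pi(f^0)\lesssim\eta$ proves the claim. ∎

### A.3 Lower bounds

**Proof of Theorem 2.** Set $A=\max(10^4,8\Lambda^2)$. Choose $c\le1/256$ so that
$$4\cdot10^5\,c<\frac1{128(2A)^4}.\tag{8}$$

*The instance is admissible.* Since $\rho_b\le1$, (3) gives $\eta\le1$. Also $\Delta\le\tau\le1/256$, $e\le8\tau$ and $\tau\le s\le1/32$. Thus $\mu(O)\ge27/32$ and $\pi(O)\ge1/2$.

On $\{O,C_0,C_1\}$, the ratio $w^*$ is at most $32/27$. For each $x\in\{E,H_0,H_1\}$,
$$\|w^*\mathbf 1_x\|_{L^q(\mu)}=\pi(x)/\mu(x)^\beta=B/16.$$
Hence $\|w^*\|_{L^q(\mu)}\le32/27+3B/16\le B$.

If $b=0$, the ratio is at least $1/2$ at $O$, equals $1$ at $C_0$ and $C_1$, and is at least $1/8$ at $E$, $H_0$ and $H_1$. Attribute 1 attains source error $0$ in the fair-coin case and $\varepsilon/2$ in the other case.

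*A likely event.* Consider the source counts of the five contexts other than $E$, and the target counts of all six. Each is binomial with mean at least $A/8$. Let $\Omega$ be the event that these eleven counts lie between one half and three halves of their means, and that the source count of $E$ is at most $100ne$. Chebyshev's and Markov's inequalities give
$$P(\Omega)\ge1-352/A-0.01\ge0.95.$$

Let $\bar y_i$ be the mean observed outcome at $H_i$. In the deterministic case, $|\bar y_0-\bar y_1|=1$. In the fair-coin case, both counts lie in $[A/2,2A]$ on $\Omega$. A $\mathrm{Binomial}(j,1/2)$ variable takes any given value with probability at most $j^{-1/2}$. So, given the counts, the two means coincide with probability at most $\sqrt{2/A}$. If they differ, they differ by at least the reciprocal of the product of the counts. Thus, with probability at least $0.9$, $\Omega$ holds and
$$|\bar y_0-\bar y_1|\ge(2A)^{-2}.\tag{9}$$

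*The weights.* Suppose either attribute is being balanced. Every nonempty cell has at least $A/2\ge4\Lambda^2$ source observations. By (5) and Lemma 3, balance is exact. Each cell therefore receives between one half and three halves of its target mass.

Write $v(x)$ for the total weight on observations at context $x$. Under either attribute, $E$ shares a cell of target mass $2\tau$ with one of $C_0,C_1$. Hence
$$v(E)\le3\tau\,\frac{100ne}{ns/2}=\frac{600\,\tau e}{s}\le19200\,\tau^be.$$
By (3), $\rho_b^{\,b+1/\beta}=B^{1/\beta}\eta$. It follows that $\tau^be=c^b(16c)^{1/\beta}\eta\le16c\eta$, and so
$$v(E)\le4\cdot10^5\,c\,\eta.\tag{10}$$

Under attribute 2, each $v(H_i)$ is at least $\eta/32$. Under attribute 1, their common cell has weight at least $\eta/16$, and each holds at least a quarter of its observations. In both cases,
$$v(H_0),\,v(H_1)\ge\eta/64.\tag{11}$$

*The next fit.* Let $W$ be the weighted sum of squared deviations of the outcomes at $H_0$ and $H_1$ from their respective means. Attribute 1 must predict one value at both contexts. By (9) and (11), its weighted risk is at least
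$$W+\frac{v(H_0)v(H_1)}{v(H_0)+v(H_1)}(\bar y_0-\bar y_1)^2\ge W+\frac{\eta}{128(2A)^4}.$$
Attribute 2 with head $(0,0,1,\bar y_0,\bar y_1)$ has weighted risk $W+v(E)$. By (8) and (10), this is strictly smaller.

Attribute 2 is therefore selected whichever attribute was balanced, and so it is selected at every $k\ge1$. It predicts a common value $y$ at $C_0$ and $E$. Its target error is at least
$$\tau y^2+\tau(1-y)^2\ge\tau/2.\qquad∎$$

**Proof of Proposition 1.** Use the fair-coin construction with $A=10^4$, $\Delta=A/n$ and $c$ as in (8). Replace $\eta$ and $\tau$ by
$$\eta'=\frac1{10(1+\Lambda)\sqrt n},\qquad \tau'=c\,\big(2\sqrt{\eta'}\big)^{2/3}.$$
Since $\eta'\le\eta(\Delta)$, overlap still holds. Since $n\eta'\to\infty$, the eleven counts have means at least $A/8$ for large $n$.

On $\Omega$, exact balance gives each observation at $H_0$ or $H_1$ weight at most $\eta'$. Every other observation has weight at most $64/n$. The second bound in (5) gives, for large $n$,
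$$\Lambda\|\nabla R(\hat\pi)\|_2\le\Lambda\sqrt{5n}\,\max(\eta',64/n)\le1/2.$$
So Lemma 3 again gives exact balance. The quantities $\tau'$ and $\eta'$ satisfy the same relation as $\tau$ and $\eta$. The rest of the proof of Theorem 2 applies and gives error at least $\tau'/2$. ∎

**Proof of Theorem 3.**

*The distribution.* Let $n_1<n_2<\cdots$ increase rapidly, as specified below. For each $j$, take a disjoint copy $(\mu_j,\pi_j)$ of the fair-coin construction with $B=2$ and $\Delta_j=2^jA/n_j$. Since $\gamma<1$, the condition $\Delta_j/c\le\rho_b(\Delta_j)\le1$ holds when $n_j$ is large. Put
$$\mu=\sum_{j\ge1}2^{-j}\mu_j,\qquad \pi=\sum_{j\ge1}2^{-j}\pi_j.$$
The density ratio on each copy is unchanged, so the moment bound and the floor are preserved. Write $E^j$ for the context $E$ of copy $j$, and $H^j$ for its pair $\{H_0,H_1\}$.

*The model.* There are eight representation values and one head. Three *outer* values have predictions $0$, $1/2$ and $1$. Five *inner* values have predictions $0,0,1,3/4,1$, in that order.

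The representation $\Phi_*$ sends each $x$ to the outer value that predicts $g(x)$, so the model is well-specified. The representations $\Phi_{j,1}$ and $\Phi_{j,2}$ agree with $\Phi_*$ outside copy $j$. Within copy $j$, both send $O,C_0,C_1$ to the first three inner values. In addition:

- $\Phi_{j,1}$ puts $E^j$ with $C_1$ and sends $H^j$ to the fourth inner value.
- $\Phi_{j,2}$ puts $E^j$ with $C_0$ and sends $H^j$ to the fifth inner value.

The resulting predictors $f_{j,1}$ and $f_{j,2}$ differ from $g$ only on $E^j\cup H^j$.

Any $r$ points meet at most $r$ copies, so $\Pi(r)\le2r+1$. Two points in the same copy admit only three prediction patterns. For two points in different copies, no predictor differs from $g$ at both. Hence the pseudo-dimension is one.

*The event.* Choose the $n_j$ inductively so that, at sample size $n_j$ with $j\ge2$, the following hold together with probability at least $1-1/j$:

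1. For each $i<j$, the mean observed outcome on $H^i$ is at most $5/8$.
2. Every context in copy 1 has more than $4\Lambda^2$ source observations.
3. For each $i>j$, no source observation falls in $E^i\cup H^i$.

The first two follow from the law of large numbers once the earlier copies are fixed. The third can be arranged because $\mu(E^i\cup H^i)\to0$ as $n_i\to\infty$.

Also require the event $\Omega$ for copy $j$, with $n$ and $m$ replaced by $2^{-j}n_j$ in the means. Finally, require all outcomes observed on $H^j$ to equal $1$. On $\Omega$ there are at most $3A$ such outcomes. The whole event therefore has probability at least $0.95\cdot2^{-3A}-1/j$.

*The iterates.* Consider uniform weights, or weights obtained by balancing $\Phi_{j,1}$ or $\Phi_{j,2}$. In the latter cases, Lemma 3 gives exact balance, because $\Omega$ covers the inner cells and condition 2 covers the outer cells.

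All these weights are constant on each $H^i$ and positive on $H^j$. By conditions 1 and 3, no $f_{i,1}$ or $f_{i,2}$ with $i\ne j$ has smaller weighted risk than $g$. The predictor $f_{j,1}$ has strictly smaller weighted risk than $g$. By induction, every iterate is $f_{j,1}$ or $f_{j,2}$.

Put $\eta_j=\eta(\Delta_j)$. Under the balancing weights, the calculation leading to (10) gives
$$v(E^j)\le4\cdot10^5\,c\,2^{-j}\eta_j,\qquad v(H^j)\ge2^{-j}\eta_j/16.$$
The weighted risk of $f_{j,1}$ exceeds that of $f_{j,2}$ by $v(H^j)/16-v(E^j)$, which is positive by (8). Hence $f^k=f_{j,2}$ for all $k\ge1$, and
$$\mathrm{err}_\pi(f^k)\ge\pi(E^j)=2^{-j}c\,\rho_b(\Delta_j)\ge2^{-j}c\,n_j^{-\gamma}.$$
Choosing each $n_j$ large enough that also $\omega_{n_j}\le2^{-j}c$ completes the proof. ∎

**Proof of Proposition 2.** For the unweighted fit,
$$\mathrm{err}_\pi(f^0)\le\kappa a\inf_f\mathrm{err}_\mu(f)\le\kappa\,\mathrm{OPT}.$$
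Since $a\le w_\Phi\le\kappa a$, we have $1/\kappa\le w_\Phi/w^*\le\kappa$. Every re-weighted fit therefore satisfies
$$\mathrm{err}_\pi(f^k)\le\kappa\inf_f\mu\big(w_{\Phi^{k-1}}(f-g)^2\big)\le\kappa^2\,\mathrm{OPT}.$$

For sharpness, fix $\theta\in(1/\kappa,1)$ and let $t\to0$. Take contexts $H$ and $E$, both with outcome $1$, of source masses $t$ and $\theta\kappa t$. Four further contexts $L_0,L_1,U_0,U_1$ share the remaining source mass equally, and each has its subscript as outcome. Set $w^*=a$ on $\{L_0,L_1,H\}$ and $w^*=\kappa a$ on $\{U_0,U_1,E\}$, with $a$ fixed by normalization. Heads are unrestricted. The cells of the two attributes are
$$\begin{aligned}
\text{attribute 1:}&\quad\{L_0\},\ \{L_1,E\},\ \{U_0,H\},\ \{U_1\},\\
\text{attribute 2:}&\quad\{L_0,E\},\ \{L_1\},\ \{U_0\},\ \{U_1,H\}.
\end{aligned}$$

Balancing either attribute gives weight $a(1+o(1))$ at $E$ and $\kappa a(1+o(1))$ at $H$. Up to factors $1+o(1)$, the smallest attainable errors are as follows.

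| | Source | Re-weighted source | Target |
|---|---|---|---|
| Attribute 1 | $t$ | $\kappa at$ | $at$ |
| Attribute 2 | $\theta\kappa t$ | $\theta\kappa at$ | $\theta\kappa^2at$ |

Under each of these measures, the optimal head predicts $O(t)$ on the attribute's one cell with mixed outcomes and is exact elsewhere. The last column therefore also gives the target errors of the fitted heads.

The unweighted fit selects attribute 1, and every later fit selects attribute 2. Letting $t\to0$ and then $\theta\to1$ proves the claim. ∎
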